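# Particle Marginal Metropolis–Hastings with a Fixed Number of Particles for Well-Specified Change-point Models with Long Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Whiteley, Andrieu and Doucet established convergence of particle MCMC for multiple change-point models at each fixed record length $T$. We study convergence uniformly in $T$. We assume that the data are drawn from the model, that change-points occur at rate $O(1/T)$, and that segments are i.i.d. samples from positive densities satisfying a mild separation condition. The ratio of the Fearnhead–Liu likelihood estimate to the true likelihood is then uniformly integrable over all $T$ and all particle numbers $N\ge2$. Consequently particle marginal Metropolis–Hastings, with independence or Gaussian random walk proposals, a warm start and pilot runs, converges uniformly in $T$ in mean total variation whenever its exact counterpart does. Particle Gibbs has the same property once a Metropolis step is added. Without that step it freezes at $N=2$.

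## 1 Introduction

A multiple change-point model divides observations $y_1,\dots,y_T$ into segments of unknown number and position. If the segments are independent given a parameter $\theta$, the likelihood can be evaluated and the change-points sampled exactly, at a cost of order $T^2$ [Fearnhead, 2006]. The sequential Monte Carlo (SMC) filter of Fearnhead and Liu [2007] keeps only $N$ candidate change-points and costs order $NT$. Whiteley et al. [2011] used it to build a particle marginal Metropolis–Hastings (PMMH) sampler and a particle Gibbs (PG) sampler. Their Theorems 1 and 2 state that, for fixed data, each sampler converges if its exact counterpart does. This leaves open whether $N$, or the number of iterations, must grow with $T$, and hence whether any computation is saved.

We address this question for long segments, where a new candidate enters the filter with weight of order $1/T$ and might be expected to be lost. Our setting is that of section 2: data drawn from the model, a change rate $O(1/T)$, positive densities and a separation condition.

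The main result is that the convergence of PMMH is uniform in $T$ for every $N\ge2$, provided that of the exact sampler is. Here the error is averaged over the data, the proposal is an independence proposal or a Gaussian random walk, and the chain has a warm start with pilot runs. A prescribed accuracy then costs $O(T)$ evaluations of predictive densities. For PG the analogous statement fails at $N=2$, and holds for all $N\ge2$ once a Metropolis step is added. Under a stronger separation condition, PG without this step approaches the exact Gibbs sampler when $N/\sqrt{T\log T}\to\infty$. We obtain uniformity in $T$, but no explicit rate.

The proof rests on a counting argument. Whenever the filter is likely to reject a new candidate, it deletes older weight at a matching expected rate. Each candidate is deleted at most once, and few old candidates ever carry much weight. Such times must therefore be rare.

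The model is set out in section 2, earlier theory and the filter in section 3, and the samplers in section 4. Section 5 contains the theorems and section 6 checks their assumptions in examples. Proofs are in the appendix.

## 2 Multiple Change-point Model

### 2.1 Bayesian Model

The prior $p(\theta)$ is a point mass or a proper density on $\mathbb R^d$. Given $\theta$, segment lengths are i.i.d. with hazard $h_{\theta,T}(a)$, the probability that a segment of length at least $a$ has length exactly $a$. Each segment independently receives a parameter $\mu\sim G_\theta$, and its observations are i.i.d. with density $f_{\theta,\mu}$. Only the hazard depends on $T$. We write $\tau$ for the set of change-points and $k=|\tau\cap[1,T)|$. Thus $z\in\tau$ means that $y_{z+1}$ starts a new segment, where $z\geq1$.

We assume the following for every $\theta$, and drop the subscripts $\theta,T$ where possible.

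**(M1)** There is $\lambda=\lambda(\theta)<\infty$ such that $0<h(a)<1$ and $h(a)\le\lambda/T$ for all $a,T\ge1$.

**(M2)** The densities $f_\mu$ are strictly positive. There is a function $\varphi$ with values in $[0,1]$ such that, for independent $\mu,\mu'\sim G$,
$$\Delta:=\Big|\int\varphi f_\mu-\int\varphi f_{\mu'}\Big|\quad\text{satisfies}\quad \mathbb E\log(1/\Delta)<\infty .$$

Jumps may be arbitrarily small, and likelihood ratios may be unbounded. Expectations over the data $Y=Y_{1:T}$ always refer to their law under this model.

### 2.2 Reparameterization

Let $X_n$ be the last change-point before $n$, or $0$ if there is none. Then $X_{n+1}=n$ with probability $h(n-X_n)$, and otherwise $X_{n+1}=X_n$. Let $g_n(x)=p_\theta(y_n\mid y_{1:n-1},X_n=x)$ be the predictive density. The posterior of $(\theta,\tau)$, and its marginals, are denoted by $\pi$.

## 3 Computational Methods

### 3.1 Review of Convergence Theory

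For standard particle filters under mixing conditions, the relative variance of the likelihood estimate is controlled by taking $N$ proportional to $T$ [Cérou et al., 2011]. The same scaling gives a rate for conditional SMC that is independent of $T$ [Andrieu et al., 2018]. In the present problem that scaling is no cheaper in order than exact filtering.

With backward sampling, a sufficiently large fixed $N$ gives mixing time $O(T)$ [Lee et al., 2020], improved to $O(\log T)$ by Karjalainen et al. [2023]. These results concern a different filter. They also require transition densities bounded away from zero, which fails here because $X_{n+1}\in\{X_n,n\}$.

For change-point models, Fearnhead and Liu [2007] bound the error of a resampling step. Lai and Xing [2011] analyse deterministic pruning when changes are rare, with a growing number of retained candidates. Yang et al. [2026] merge candidates instead of deleting them. These works study approximations to the posterior. We know of no earlier convergence result, uniform in $T$, for the samplers of Whiteley et al. [2011].

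### 3.2 SMC

At time $n$ the filter has a support $\mathbb S_n$ of $n\wedge(N+1)$ points and normalized weights $W_n$. Resampling $N+1$ points down to $N$ deletes exactly one, so the Fearnhead–Liu filter can be written as follows.

**SMC Forward Filtering.** Set $\mathbb S_1=\{0\}$, $W_1(0)=1$ and $\hat Z_1=g_1(0)$. For $n=1,\dots,T-1$:

- If $n\le N$, set $\alpha_n=0$ and $r_n\equiv1$, and delete nothing.
- If $n>N$, solve $\sum_x 1\wedge (W_n(x)/\alpha_n)=N$ for $\alpha_n$. Put $r_n=1\wedge(W_n/\alpha_n)$ and $d_n=1-r_n$, so that $\sum_xd_n(x)=1$. Delete a point $D_n\sim d_n$.
- Call the remaining points the *survivors of time $n$*. Set $\widetilde W_n=W_n/r_n$ on them, and $\widetilde W_n=0$ elsewhere.
- Add the point $n$, and define $\hat Z_{n+1}$ and normalized weights $W_{n+1}$ by
$$\frac{\hat Z_{n+1}}{\hat Z_n}W_{n+1}(x)=g_{n+1}(x)\times\begin{cases}\sum_{x'}h(n-x')W_n(x'),&x=n,\\ (1-h(n-x))\widetilde W_n(x),&x<n.\end{cases}\tag{1}$$

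**SMC Backward Sampling.** Draw a point from $W_T$. Given the latest draw $z>0$, draw the next with probabilities proportional to $h(z-x)W_z(x)$. Stop on reaching $0$.

On survivors $\widetilde W_n=W_n\vee\alpha_n$. For $n>N$ we have $\sum_x W_n(x)\vee\alpha_n=1+\alpha_n$ and $W_n(D_n)<\alpha_n$. Hence
$$\sum_x\widetilde W_n(x)=1,\qquad \alpha_n\le 1/N.\tag{2}$$
The mean of $\widetilde W_n$ over $D_n\sim d_n$ is $W_n$. Writing $B_n:=W_n(n-1)$ for the weight of the newest point, we also have
$$\sum_{x\ne n-1}d_n(x)=r_n(n-1)=1\wedge (B_n/\alpha_n),\qquad n>N.\tag{3}$$

## 4 Particle MCMC

### 4.1 Particle Marginal Metropolis–Hastings

**PMMH Sampler.** Propose $\theta^*\sim q(\cdot|\theta)$, and run the filter and backward sampler to obtain $\hat Z_T^*$ and $\tau^*$. Accept with probability
$$1\wedge\frac{\hat Z_T^*\,p(\theta^*)\,q(\theta|\theta^*)}{\hat Z_T\,p(\theta)\,q(\theta^*|\theta)}.$$

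This is the transition of Whiteley et al. [2011]. To *initialize with $i$ pilot runs*, draw $\theta(0)$ from a law $\nu$ and run $i$ independent filters. Select one with probability proportional to its $\hat Z_T$, and draw $\tau(0)$ from it by backward sampling. We call $\nu$ *$\beta$-warm* if $\nu\le\beta\pi$. Both $\nu$ and $q$ may depend on $T$ and the data.

### 4.2 Particle Gibbs Sampler

Given a path $x_{1:T}$, the *conditional filter* draws $D_n$ from $d_n$ conditioned on $D_n\ne x_n$ if $x_{n+1}=x_n$. Otherwise it draws $D_n$ from $d_n$.

**PG Sampler.** Run the conditional filter given $(\theta,\tau)$, draw a new $\tau$ by backward sampling, and draw $\theta\sim\pi(\cdot|\tau)$.

**Metropolized PG Sampler.** Before the backward sampling, run an independent unconditional filter at the same $\theta$. With probability $1\wedge(\hat Z^*_T/\hat Z_T)$, use it in place of the conditional one.

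The added move is the particle independent Metropolis–Hastings step of Andrieu et al. [2010].

One detail differs from Whiteley et al. [2011]. Their conditional filter and their equation (13) also protect $x_n$ at the last time of its segment. The corresponding factor is absent from their weight expansion (16), because (1) computes the new point's weight before deletion. We use the version consistent with (1), whose validity is checked next.

## 5 Uniform Convergence of the Algorithms

### 5.1 SMC and Target Distributions

Let $S$ be the sequence of deletions, and $\psi_\theta$ its law under the unconditional filter. For a path $x_{1:T}$, put $\ell_n=1$ if $x_{n+1}=n$, and $\ell_n=\mathbb I[x_n\text{ survives time }n]/r_n(x_n)$ otherwise. Define
$$L=\prod_{n<T}\ell_n,\qquad \omega=\hat Z_T/p_\theta(y_{1:T}),$$
where $L=0$ as soon as a factor vanishes. The conditional filter has law $\psi_\theta L$. Induction on (1) gives
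$$\hat Z_nW_n(x)=\sum_{x_{1:n}:\,x_n=x}p_\theta(x_{1:n},y_{1:n})\prod_{t<n}\ell_t.\tag{4}$$
So $\omega=\sum_\tau\pi(\tau|\theta)L$ has $\psi_\theta$-mean one, and backward sampling returns $\tau$ with probability $\pi(\tau|\theta)L/\omega$. Put
$$\pi^N(\theta,\tau,S)=\pi(\theta,\tau)\,\psi_\theta(S)\,L .$$
Its $(\theta,S)$-marginal is $\pi(\theta)\psi_\theta(S)\omega$, and the conditional filter and the backward sampler draw from its conditionals. Hence PMMH is a Metropolis–Hastings chain with target $\pi^N$, and both PG samplers preserve $\pi$.

Let $Q$ be the law under which $(\theta,\tau,Y)$ comes from the model and $S$ from the conditional filter. Under $Q$, the conditional law of $(\theta,\tau,S)$ given $Y$ is $\pi^N$.

### 5.2 Convergence Results

For a kernel $P$ with target $\varpi$, both depending on the data, set $e_T(j)=\sup_{\nu\le2\varpi}\|\nu P^j-\varpi\|_{tv}$. Say that $P$ *converges uniformly* if $\sup_T\mathbb E\,e_T(j)\to0$ as $j\to\infty$. For a particle sampler, let $\mathcal L^N_i$ be the law of $(\theta(i),\tau(i))$ given the data, after $i$ pilot runs and $i$ iterations.

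**(A1)** The proposal $q$ is an independence proposal or a Gaussian random walk, and the Metropolis–Hastings chain on $\theta$ that uses $q$ and the exact likelihood converges uniformly.

**Theorem 1.** *Assume (M1) and (M2), with data drawn from the model.*

1. *We have*
$$\lim_{M\to\infty}\ \sup_{T\ge1,\,N\ge2}\ \big\{Q(L>M)+Q(\omega>M)\big\}=0 .$$
*In particular, when $(\theta,Y)$ is drawn from the model and the unconditional filter is run, $\hat Z_T/p_\theta(Y)$ is uniformly integrable over $T\ge1$ and $N\ge2$.*

2. *If (A1) also holds, then for every $\beta<\infty$ and all $\beta$-warm initial laws, the PMMH sampler satisfies*
$$\lim_{i\to\infty}\ \sup_{T\ge1,\,N\ge2}\ \mathbb E\,\|\mathcal L_i^N-\pi\|_{tv}=0.\tag{5}$$

For the Gibbs samplers the corresponding assumption is the following.

**(A2)** The $\tau$-chain of the exact Gibbs sampler, which alternates draws from $\pi(\theta|\tau)$ and $\pi(\tau|\theta)$, converges uniformly.

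**Theorem 2.** *Assume (M1) and (M2), with data drawn from the model, and consider the samplers of section 4.2.*

1. *If (A2) holds, the Metropolized PG sampler satisfies (5) for every $\beta<\infty$ and all $\beta$-warm initial laws.*

2. *Let $N=2$ and start the PG sampler from $\pi$. The probability, averaged over the data, that one iteration changes $\tau$ tends to zero as $T\to\infty$.*

3. *Suppose that $\mathbb P(\Delta\le\varepsilon)\le C_\theta\,\varepsilon$ for all $\varepsilon>0$, with $C_\theta<\infty$, and that $N/\sqrt{T\log T}\to\infty$. Then the PG kernel $P^N$ and the exact Gibbs kernel $P$ on $(\theta,\tau)$ satisfy*
$$\mathbb E\int\pi(d\xi)\,\|P^N(\xi,\cdot)-P(\xi,\cdot)\|_{tv}\to0 .$$

## 6 Examples

### 6.1 Gaussian and Poisson Segments

These are the segment models that Whiteley et al. [2011] use for the well-log and coal mining data.

For $f_\mu=\mathcal N(\mu,\sigma^2)$ and $G=\mathcal N(\eta,\varsigma^2)$, take $\varphi(y)=\Phi((y-\eta)/\varsigma)$. Then $\int\varphi f_\mu=\Phi(cZ)$, with $Z$ standard normal and $c=\varsigma/\sqrt{\varsigma^2+\sigma^2}$. Its density is at most $1/c$.

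For Poisson observations whose mean is exponential with rate $b$, take $\varphi(y)=(1-c)^y$ with $c=b\wedge\frac12$. Then $\int\varphi f_\mu=e^{-c\mu}$ has density at most $b/c$.

In both cases $\mathbb P(\Delta\le\varepsilon)\le C\varepsilon$, so (M2) and the condition on $\Delta$ in Theorem 2.3 hold.

### 6.2 Geometric Segment Lengths

Let $h\equiv1-e^{-\lambda/T}$, which satisfies (M1).

*Known parameter.* Here (A1) and (A2) are trivial. The configurations $\{z\}$ and $\{z+1\}$ have equal prior mass, and their data laws overlap by at least $c_0=\mathbb E\int f_\mu\wedge f_{\mu'}>0$. Summing over disjoint pairs gives
$$\mathbb E\big[1-\max_\tau\pi(\tau)\big]\ge\lfloor (T-1)/2\rfloor\, h(1-h)^{T-2}c_0\to\lambda e^{-\lambda}c_0/2 .$$
So the exact Gibbs sampler keeps moving as $T\to\infty$. The freezing in Theorem 2.2 is therefore a failure of the PG sampler, and is not caused by a degenerate posterior.

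*Unknown rate.* Let $\theta=\lambda$ have a proper density, and let $q$ be the prior. Given $\tau$, the law of $\theta$ is $p_T(\theta|k)\le p(\theta)/p_T(k)$, and $k$ converges in law to a mixed Poisson variable. Put $\varrho=\pi(\theta)/p(\theta)$. Markov's inequality under the prior gives
$$\mathbb E\,\pi(\varrho>M)\le \mathbb P\big(p_T(k)<M^{-1/2}\big)+M^{-1/2},$$
which tends to zero uniformly in $T$. The stationary law of two successive states of the exact Metropolis–Hastings chain dominates $\pi\otimes\pi/M$ on $\{\varrho\le M\}^2$.

For the exact Gibbs $\tau$-chain, Cauchy–Schwarz shows that this law dominates
$$\pi(\tau)\pi(\tau')\Big(\int\sqrt{p_T(\theta|k)\,p_T(\theta|k')}\,d\theta\Big)^2 .$$
For bounded $k,k'$ the last factor is bounded below uniformly in $T$, since $p_T(\cdot|k)$ converges in $L^1$ to a density equivalent to the prior. Lemma 5.2 below now gives (A1) and (A2).

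## 7 Discussion

Under (M1) and (M2), with data from the model, a fixed number of particles keeps the normalized likelihood estimate uniformly integrable, however long the segments are. Our results average over the data and keep $\lambda$ fixed. They do not cover misspecified models or a number of change-points that grows with $T$. We also leave open the behaviour of PG without the Metropolis step between $N=3$ and $N$ of order $\sqrt{T\log T}$.

## 8 Appendix

### 8.1 Auxiliary Results

In Lemmas 1–4, $\theta$ is fixed, $\rho:=\lambda/T\le1/2$, and expectations are under $Q$. We let the path, the data and the conditional filter continue beyond time $T$. Let $\mathcal F_n$ be generated by $Y_{1:n}$ and the deletions before time $n$. By (M1), $Q(z\in\tau\mid X_{1:z},\mathcal F_z)\le\rho$, and $Q(z,z'\in\tau)\le\rho^2$ for $z\neq z'$.

**Lemma 1.**

1. $Q(X_n=x\mid\mathcal F_n)=W_n(x)$.
2. *For $n>N$,* $Q(D_n=x\mid\mathcal F_n)\ge d_n(x)/2$.
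3. *For $1\le x<n_0$ and $E\in\mathcal F_{n_0}$,* $\ Q\big(E,\ \sup_{n\ge n_0}W_n(x)>\delta\big)\le Q(E,\ x\in\tau)/\delta$.

*Proof.* The joint density of $X_{1:n}$, $Y_{1:n}$ and the earlier deletions is $p_\theta(x_{1:n},y_{1:n})\prod_{t<n}\ell_t$, times a factor that does not involve $x_{1:n}$. So (4) gives part 1. Part 1 and (2) then give
$$Q(D_n=x\mid\mathcal F_n)\ge d_n(x)\sum_{x'\ne x}(1-\rho)\frac{W_n(x')}{r_n(x')}=(1-\rho)d_n(x).$$
For part 3, let $\sigma$ be the first $n\ge n_0$ with $W_n(x)>\delta$. By part 1, $\delta\, Q(E,\sigma=n)\le Q(E,\sigma=n,X_n=x)$. Sum over $n$, noting that $X_n=x$ implies $x\in\tau$. ∎

For $x<z<t$, write $\Lambda_t(x)=\prod_{s=z+1}^tg_s(x)/g_s(z)$, suppressing the dependence on $z$.

**Lemma 2.** *There are functions $\eta_j$, independent of $z,T,N$, with $\eta_j(\varepsilon)\to0$ as $\varepsilon\to0$, such that for $z,j\geq 1$,*
$$\mathbb E\Big[\mathbb I[X_{z+j}=z]\sum_x\widetilde W_z(x)\,\mathbb I\big[\min_{z<t\le z+j}\Lambda_t(x)<\varepsilon\big]\Big]\le\rho\,\eta_j(\varepsilon).\tag{6}$$
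*Moreover, for $n\ge2$ and $J\geq1$,*
$$Q\Big(z\in\tau,\ \sum_x\widetilde W_z(x)\Lambda_{z+1}(x)<\varepsilon\Big)\le2\rho\,\eta_1(2\varepsilon),\qquad \mathbb E[B_n;B_n>J\rho]\le2\rho\,\eta_1(4/J).\tag{7}$$

*Proof.* Given $X_{1:z}$ and $\mathcal F_z$, the event $\{X_{z+j}=z\}$ has probability at most $\rho$. On it, $D_z\sim d_z$, and $Y_{z+1:z+j}$ is an independent fresh segment. Let $Y'$ be such a segment, with marginal density $m$. Averaging over $D_z$ replaces $\widetilde W_z$ by $W_z$. By Lemma 1.1, the left side of (6) is then at most $\rho$ times the probability that $\min_t\Lambda_t(X_z)<\varepsilon$, with $\Lambda$ evaluated on $Y'$.

Now $\Lambda_{z+l}(X_z)$ is the conditional mean of $f_\mu(Y'_{1:l})/m(Y'_{1:l})$ given $(X_z,Y_{1:z},Y')$. Here $\mu\sim G$ is the parameter in force at time $z$, and $f_\mu(Y'_{1:l})$ is the product density. A nonnegative variable with mean below $\varepsilon$ is below $2\varepsilon$ with probability at least $1/2$. Thus (6) holds with
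$$\eta_j(\varepsilon)=2\sum_{l\le j}\mathbb P\big(f_\mu(Y'_{1:l})<2\varepsilon\, m(Y'_{1:l})\big),$$
which tends to zero because $f_\mu>0$.

The same observation, applied to the distribution $\widetilde W_z$, gives the first bound in (7). By (1), $B_{z+1}\le2\rho/\sum_x\widetilde W_z(x)\Lambda_{z+1}(x)$. By Lemma 1.1, $\mathbb E[B_{z+1};B_{z+1}>J\rho]=Q(z\in\tau,B_{z+1}>J\rho)$. The second bound follows. ∎

The next lemma says that the neighbours of a change-point rarely fill the whole support. It is where $N\ge2$ is essential.

**Lemma 3.** *Fix an integer $R\ge1$. Let $V_z$ be the event that $z\in\tau$ and every survivor of time $z+R$ exceeds $z-R$. Then $Q(V_z)/\rho\to0$ as $T\to\infty$, uniformly in $z>R$ and $N\ge2$.*

*Proof.* We may assume $N<2R$, since otherwise $V_z$ is empty. Define the measure $Q_z=Q(\,\cdot\,,X_{z+R+1}=z)/\rho$, of mass at most one. Since $Q(z\in\tau,X_{z+R+1}\ne z)\le R\rho^2$, it suffices to prove $Q_z(V_z)\to0$. All limits below are uniform in $z$ and $N$.

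Call a survivor $x$ of time $z$ *good* if
$$x\le z-R\quad\text{and}\quad \widetilde W_z(x)\min_{z<t\le z+R}\Lambda_t(x)\ge\sqrt\rho .$$
We show that some good point survives time $z+R$.

*Time $z+1$.* A survivor that is not good satisfies $x>z-R$, or $\min_t\Lambda_t(x)<\rho^{1/4}$, or $\widetilde W_z(x)<\rho^{1/4}$. Averaging over $D_z$ as before, and using Lemma 1.1 and (6), the total $\widetilde W_z$-weight $w$ of these points has $Q_z$-integral at most
$$R\rho+\eta_R(\rho^{1/4})+2R\rho^{1/4}\to0 .$$
By (1), the $W_{z+1}$-weight outside the good points, including that of $z$, is at most
$$\frac{\rho+w\max_x\Lambda_{z+1}(x)}{(1-\rho)\sum_x\widetilde W_z(x)\Lambda_{z+1}(x)},$$
where the maximum is over survivors of time $z$. Each $\Lambda_{z+1}(x)$ has conditional mean one, so this maximum has $Q_z$-integral at most $2R$. By (7), the denominator is bounded away from zero in $Q_z$-measure. Hence, outside a set of vanishing measure, the good points carry more than half of $W_{z+1}$. The point deleted at time $z+1$ has weight at most $1/N\le1/2$, so a good point survives.

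*Times $z+2\le t\le z+R$.* Put
$$U_t(x)=\frac{\hat Z_tW_t(x)}{\hat Z_z\prod_{s=z+1}^tg_s(z)} .$$
By (1), every good point still present has $U_t(x)\ge(1-\rho)^R\sqrt\rho$. Under $Q_z$ each ratio $g_t(x)/g_t(z)$ has conditional mean one. So by (1) and (2), the integral of $\sum_xU_t(x)$ grows by a factor of at most $1+\rho$ per step, and $\int U_t(t-1)\,dQ_z\le\rho(1+\rho)^R$.

Condition on the path, all the data and the earlier deletions. If there is a deletion at time $t$, then by (3) it removes a good point with probability at most
$$\frac{r_t(t-1)-d_t(z)}{1-d_t(z)}\le r_t(t-1)\le B_t/\alpha_t .$$
This probability is zero unless $\alpha_t>W_t(x)$ for some good $x\in\mathbb S_t$. In that case $B_t/\alpha_t\le U_t(t-1)/U_t(x)$. So the $Q_z$-measure of deleting any good point at these times is at most $R(1+\rho)^R(1-\rho)^{-R}\sqrt\rho\to0$. ∎

For integers $1\le R\le A\le x$, let $E_x\in\mathcal F_{x+A}$ be the following event: for every integer $s\in[R,A]$, the averages of $\varphi(Y_t)$ over $(x-s,x]$ and $(x,x+s]$ differ by more than $R^{-1/4}$. For real $v\geq1$, define the decreasing function
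$$\zeta(v)=\mathbb P(\Delta\le2v^{-1/4})+6/v .$$
By (M2),
$$\Xi(v):=\sum_{l\ge0}\zeta\big(\sqrt{2^lv}\big)\to0\quad\text{as }v\to\infty.\tag{8}$$

**Lemma 4.** *We have*
$$Q(x\in\tau,\ E_x^c)\le\rho\,(\zeta(R)+2A\rho),\qquad Q\big(E_x,\ \operatorname{dist}(x,\tau)\ge R\big)\le2\rho\,\zeta(R)+2e^{-\sqrt A}.$$

*Proof.* Condition on $\tau$ and the segment parameters. By Hoeffding's inequality, the difference of averages at scale $s$ deviates from its mean by $R^{-1/4}$ or more with probability at most $2e^{-s/\sqrt R}$. Also $\sum_{s\ge R}e^{-s/\sqrt R}\le2\sqrt Re^{-\sqrt R}\le3/R$.

For the first bound, the probability that $x\in\tau$ and another change-point lies at distance less than $A$ is at most $2A\rho^2$. When $x\in\tau$ and there is no such point, the absolute mean at every scale is the jump at $x$, which is distributed as $\Delta$.

For the second bound, use the scale $s=A\wedge\operatorname{dist}(x,\tau)$, at which the mean is zero, together with $Q(\operatorname{dist}(x,\tau)=s)\le2\rho$. ∎

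We record a consequence. Take $R$ fixed and $A=\lceil\sqrt T\rceil$. For $n\le T$, let $\mathcal G_n$ be the event that:

- no change-point lies in $\big([1,A)\cup(n-A,n)\big)\cap[1,n)$;
- $E_z$ holds at every change-point $z\in[A,n-A]$;
- every $x\in[A,n-A]$ at which $E_x$ holds has $\operatorname{dist}(x,\tau)<R$.

This event depends only on $(X_{1:n},Y_{1:n})$. By Lemma 4,
$$\limsup_{T\to\infty}\ \max_{n\le T}Q(\mathcal G_n^c)\le3\lambda\zeta(R).\tag{9}$$
If two paths satisfy $\mathcal G_n$ with the same data, then each change-point before $n$ of either path is at distance less than $R$ from one of the other.

The last lemma contains standard facts about weak Poincaré inequalities. Their use for pseudo-marginal chains, including the comparison we make below, follows Andrieu et al. [2022]. Let $P$ be $\varpi$-reversible, with Dirichlet form $\mathcal E(f)=\langle f,(I-P)f\rangle_\varpi$, and let $f$ range over functions with values in $[0,1]$.

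**Lemma 5.**

1. $\operatorname{Var}_\varpi f\le j\,\mathcal E(f)+\sup_{\nu\le2\varpi}\|\nu P^j-\varpi\|_{tv}$.
2. *If $P$ is positive semidefinite and $\operatorname{Var}_\varpi f\le C\mathcal E(f)+c$ for all $f$, then $\|\nu P^i-\varpi\|_{tv}\le\beta\sqrt{C/i+c}$ whenever $\nu\le\beta\varpi$.*

*Proof.* The inequality $1-s^j\le j(1-s)$ on $[-1,1]$ gives $\operatorname{Var}f\le j\mathcal E(f)+\langle f-\varpi f,P^jf\rangle$. The last term equals $\nu P^jf-\varpi f$ for $\nu=(1+f-\varpi f)\varpi\le2\varpi$.

For part 2, apply the hypothesis to $f=P^i(\beta^{-1}d\nu/d\varpi)$. Since $(1-s)s^{2i}\le1/i$ on $[0,1]$, we have $\mathcal E(f)\le1/i$. Conclude by Cauchy–Schwarz. ∎

### 8.2 Proofs

**Proof of Theorem 1, part 1.** Markov's inequality under $\psi_\theta$ gives
$$Q(\omega>M,\ L\le\sqrt M)\le\sqrt M\,\mathbb E\,\psi_\theta(\omega>M)\le M^{-1/2},$$
so it suffices to treat $L$. The statement on uniform integrability follows because $Q(\omega>M)$ is the mean of $\omega\,\mathbb I[\omega>M]$ under the unconditional filter.

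By dominated convergence we may fix $\theta$. We may also restrict to large $T$, because $L$ is finite and equals one when $N\ge T$. All bounds below are uniform in $N\ge2$.

*Step 1: only the first deletion after a change-point matters.* Since $r\log(1/r)\le1-r$, for $n>N$ we have
$$W_n(x)\log(1/r_n(x))\le\alpha_nd_n(x).\tag{10}$$
By Lemma 1.1 and (3),
$$\mathbb E\big[\log(1/r_n(X_n));\,X_n\ne n-1\mid\mathcal F_n\big]\le B_n.\tag{11}$$
Now $\log L\le\sum_{2\le n<T}\log(1/r_n(X_n))$, and $\mathbb EB_n\le\rho$ for $n\ge2$. So the terms with $X_n\ne n-1$ have total mean at most $\lambda$. There are at most $k$ other terms, and $\mathbb Ek\le\lambda$. The probability that one of them exceeds $\log M$ is at most
$$b(M):=\sum_{n=2}^T\mathbb E[B_n;\ \alpha_n>MB_n].$$
It therefore suffices to prove $\lim_{M\to\infty}\limsup_{T\to\infty}\sup_N b(M)=0$.

For $J\ge1$, separate the cases $B_n<\rho/J$ and $B_n>J\rho$. By (7),
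$$b(M)\le\frac\lambda J+2\lambda\eta_1(4/J)+\sum_{n=2}^T\mathbb E[B_n;\ B_n\le J\rho,\ \alpha_n>M\rho/J].\tag{12}$$
On the event $\{\alpha_n\ge2B_n\}$, (3) and Lemma 1.2 give
$$W_n(x)\ge\frac{\alpha_n}2\ \text{ for all }x\in\mathbb S_n\setminus\{n-1\},\qquad Q(D_n\ne n-1\mid\mathcal F_n)\ge\frac{B_n}{2\alpha_n}.\tag{13}$$

*Step 2: counting deletions.* For $2J\rho\le\delta\le1$, let
$$O_n=\{B_n\le J\rho,\ \delta<\alpha_n\le2\delta\},\qquad I(\delta)=\sum_{n=2}^T\mathbb E[B_n;O_n].$$
Put $u=\delta/\rho$, $v=u\wedge\delta^{-1}$, $A=\lceil\sqrt u\rceil$ and $R=\lceil\sqrt v\rceil$. We claim that
$$I(\delta)\le C_\lambda J\,\zeta(\sqrt v),\tag{14}$$
where $C_\lambda$ depends only on $\lambda$.

Let $H_n$ be the event that some $x\ge1\vee(n-A)$ has $W_n(x)>\delta/2$. By Lemma 1.1, $Q(H_n)\le2A\rho/\delta$. So these events contribute at most $2\lambda JA\rho/\delta$ to $I(\delta)$.

By (13), the remaining contribution is at most $4\delta$ times the expected number of $n\le T$ at which $O_n\setminus H_n$ occurs and $D_n\ne n-1$. At such a time the deleted point $x$ has $W_n(x)>\delta/2$, and so either $x=0$ or $n>x+A$. Each point is deleted at most once. Hence
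$$I(\delta)\le\frac{2\lambda JA\rho}\delta+4\delta+4\delta\sum_{x=1}^TQ\Big(\sup_{n\ge x+A}W_n(x)>\delta/2\Big).$$

By Lemma 1.3, the summand is at most $2\rho/\delta$ for $x<A$, and at most $Q(E_x)+(2/\delta)\,Q(x\in\tau,E_x^c)$ for $x\ge A$. Using Lemma 4 and $Q(\operatorname{dist}(x,\tau)<R)\le2R\rho$, we obtain
$$I(\delta)\le\frac{2\lambda JA\rho}{\delta}+4\delta+8A\rho+8\lambda\big(\delta R+\delta\zeta(R)+ue^{-\sqrt A}\big)+8\lambda\big(\zeta(R)+2A\rho\big).$$
Here $A\rho\le A\rho/\delta\le2v^{-1/2}$ and $\delta\le\delta R\le2v^{-1/2}$. Also $ue^{-\sqrt A}\le ue^{-u^{1/4}}\le Cv^{-1/2}$ for an absolute constant $C$. Both $v^{-1/2}$ and $\zeta(R)$ are at most $\zeta(\sqrt v)$, which proves (14).

Now fix $\delta_0\in(0,1)$ and $M\ge2J^2$, and sum (14) over the values $\delta=2^lM\rho/J<\delta_0$, $l\geq0$. The part of the sum in (12) with $\alpha_n\le\delta_0$ is at most
$$C_\lambda J\,\big\{\Xi(M/J)+\Xi(1/\delta_0)\big\}.\tag{15}$$

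*Step 3: thresholds of order one.* We show that, for fixed $J$ and $\delta_0$,
$$\max_{n\le T}Q(B_n\le J\rho,\ \alpha_n>\delta_0)\to0.\tag{16}$$
On this event and for large $T$, (13) shows that all $N$ points of $\mathbb S_n\setminus\{n-1\}$ have weight above $\delta_0/2$.

Fix $R$, and let $X'_{1:n}$ be a conditionally independent copy of $X_{1:n}$ given $\mathcal F_n$. If both paths satisfy $\mathcal G_n$, then $|X_n'-X_n|<R$. Since $X_n'$ has conditional law $W_n$,
$$Q\big(\exists x:\ W_n(x)>\delta_0/2,\ |x-X_n|\ge R\big)\le4Q(\mathcal G_n^c)/\delta_0 .$$
Exclude this event. Exclude also the event that a change-point lies in $[1,R]\cup[n-R,n)$, and the event that some $x\in[1,R)$ has $W_n(x)>\delta_0/2$. These two have total probability at most $2R\rho+2R\rho/\delta_0$.

On what remains, the $N$ points are at distance less than $R$ from $z:=X_n$. As $N\ge2$, the case $z=0$ is ruled out. Hence $z>R$ and $z+R<n$. The $N$ points were all present at time $z+R$ and survived it, so they are exactly the survivors of that time. Thus $V_z$ occurs.

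By Lemma 3, $\sum_{R<z\le T}Q(V_z)\to0$. By (9), the upper limit in (16) is therefore at most $12\lambda\zeta(R)/\delta_0$. Letting $R\to\infty$ proves (16).

*Step 4: conclusion.* The part of the sum in (12) with $\alpha_n>\delta_0$ is at most $J\lambda$ times the maximum in (16). Combine (12), (15) and (16). Let $T\to\infty$, then $M\to\infty$ and $\delta_0\to0$ using (8), and finally $J\to\infty$. ∎

**Proof of Theorem 1, part 2.** Fix the data, $j\ge1$, $\varepsilon\in(0,1)$ and $M\ge1$. Write $e=e_T(j)$ and $t=\pi^N(\omega>M)$, so that $\mathbb Et=Q(\omega>M)$.

*Comparison.* Let $a(\theta)$ be the acceptance probability of the exact chain and $\mathcal E$ its Dirichlet form. Then
$$\pi(a<\varepsilon/j)\le4(\varepsilon+e).$$
This is trivial for known $\theta$. Otherwise, apply Lemma 5.1 to the indicator of a subset of $\{a<\varepsilon/j\}$ with mass $\frac12\wedge\pi(a<\varepsilon/j)$.

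Let $f(\theta,\tau,S)\in[0,1]$ have conditional mean $\bar f(\theta)$ and conditional variance $w(\theta)\le1/4$ under $\pi^N$. Let $F$ be the stationary measure of accepted moves $(\theta,\theta')$ of the exact chain, extended by independent draws from $\pi^N(\cdot|\theta)$ and $\pi^N(\cdot|\theta')$. With primes marking the second state,
$$\mathcal E^\circ(f):=\tfrac12\int(f-f')^2\,dF=\mathcal E(\bar f)+\pi(aw).$$
Lemma 5.1 and the bound on $\pi(a<\varepsilon/j)$ give
$$\operatorname{Var}f=\operatorname{Var}\bar f+\pi(w)\le(j/\varepsilon)\,\mathcal E^\circ(f)+\varepsilon+2e .$$

For every $c\geq0$ we have $\omega\wedge c\omega'\ge(1\wedge c)\,\omega\omega'/(\omega\vee\omega')$. Taking $c$ to be the exact acceptance ratio shows that the measure of accepted PMMH moves dominates $F/(\omega\vee\omega')$. Both marginals of $F$ are at most $\pi^N$. So $\mathcal E^\circ(f)\le M\mathcal E^N(f)+t$, where $\mathcal E^N$ is the PMMH Dirichlet form, and
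$$\operatorname{Var}f\le(jM/\varepsilon)\,\mathcal E^N(f)+\varepsilon+2e+jt/\varepsilon.\tag{17}$$

*Positivity.* We argue as in Andrieu and Vihola [2015]. Put $\gamma=\pi(\theta)\omega$. Relative to a product measure, the density of accepted moves is $q(\theta'|\theta)\,(\gamma\wedge \gamma')$ for a Gaussian random walk. For an independence proposal it is $q(\theta)q(\theta')\{(\gamma/q(\theta))\wedge(\gamma'/q(\theta'))\}$. Each is a product of positive semidefinite kernels, and rejections add a nonnegative diagonal. So the PMMH kernel is positive semidefinite.

*Initialization.* Let $\bar\omega$ be the average of $\omega$ over the $i$ pilot runs. If their joint law were tilted by $\bar\omega$, the selected run would have law exactly $\omega\psi_\theta$. The tilt changes the joint law by $\frac12\mathbb E|\bar\omega-1|$ in total variation. Truncating $\omega$ at $M$ gives
$$\mathbb E|\bar\omega-1|\le2\pi^N(\omega>M\mid\theta)+\sqrt{M/i}.$$
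The initial law is therefore within $\beta(t+\sqrt{M/i})$ of $\nu(d\theta)\pi^N(\cdot|\theta)\le\beta\pi^N$.

Lemma 5.2, (17) and Jensen's inequality now give
$$\mathbb E\|\mathcal L_i^N-\pi\|_{tv}\le\beta\Big\{\mathbb Et+\sqrt{M/i}+\Big(\frac{jM}{\varepsilon i}+\varepsilon+2\,\mathbb Ee+\frac{j\,\mathbb Et}\varepsilon\Big)^{1/2}\Big\}.$$
Choose $\varepsilon$ small, then $j$ by (A1), then $M$ by part 1, and then $i$. None of these choices depends on $T$ or $N$. ∎

**Proof of Theorem 2.**

1\. Consider the $\tau$-chain. One step draws $\theta$ and $S$ from their conditionals, moves from $S$ to $S'$ by an independence Metropolis–Hastings step, and draws $\tau'$ given $(\theta,S')$. The middle step is reversible and positive semidefinite, and hence so is the $\tau$-chain.

Given $\theta$, accepted moves have measure $(\omega\wedge\omega')\,\psi_\theta\otimes\psi_\theta$. On $\{\omega\vee\omega'\le M\}$ this dominates $\pi^N(\cdot|\theta)^{\otimes2}/M$. So for $f(\tau)\in[0,1]$,
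$$\int\operatorname{Var}_\pi(f\mid\theta)\,\pi(d\theta)\le M\mathcal E^N(f)+t .$$
The left side is the Dirichlet form of the exact $\tau$-chain. Lemma 5.1 thus gives $\operatorname{Var}f\le jM\mathcal E^N(f)+e+jt$.

Up to the pilot error, $\tau(1)$ has law at most $\beta\pi$. Also $\theta(i)$ has conditional law $\pi(\cdot|\tau(i))$ for $i\ge1$. Apply Lemma 5.2 to the remaining $i-1$ steps and conclude as before.

2\. By dominated convergence we may fix $\theta$. Let $\tau'$ be the output of backward sampling. Under $Q$, the triples $(\tau,S,Y)$ and $(\tau',S,Y)$ have the same law. Fix $R$. By (9), outside an event of probability at most $6\lambda\zeta(R)+o(1)$, both paths satisfy $\mathcal G_T$ and neither has two change-points within distance $2R$.

Suppose then that $z\in\tau\setminus\tau'$. There is $z'\in\tau'$ with $0<|z-z'|<R$. Both paths have $L>0$, and the segments starting after $z$ and $z'$ continue beyond time $z+R$. So $z$ and $z'$ both survive that time. As $N=2$ they are its only survivors, and $V_z$ occurs. By Lemma 3 this has probability $o(1)$ after summing over $z$. The case $z\in\tau'\setminus\tau$ is symmetric. Let $R\to\infty$.

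3\. Since $L\ge1$ whenever $L>0$, the distance $\|\pi^N-\pi\psi\|_{tv}$ equals $\pi^N(1-1/L)$. In the stationary law of $(\theta,\tau,S,\tau')$, first replace the law of $S$ given $(\theta,\tau)$ by $\psi_\theta$, and then by $\pi^N(\cdot|\theta)$. Each replacement costs at most this distance, and the result is the exact update of $\tau$. It therefore suffices to show that $\log L\to0$ in $Q$-probability for each fixed $\theta$.

We first construct, for $n\le T$, an $\mathcal F_n$-measurable set $\mathcal C$ with
$$\mathbb E|\mathcal C|=O\big(\sqrt{T\log T}\big),\qquad Q(X_n\notin\mathcal C)=O\big(\sqrt{(\log T)/T}\big).\tag{18}$$
The construction uses the shortest-interval idea of Baranowski et al. [2019].

Give each interval $I\subset[1,n]$ a confidence interval, centred at the average of $\varphi(Y_t)$ over $I$, with half-width $\sqrt{2\log T/|I|}$. By Hoeffding's inequality, with probability at least $1-2T^{-2}$ it covers the true mean for every $I$ lying in a single segment. Call an interval *split* if two of its subintervals have disjoint confidence intervals. Go through the split intervals in order of increasing length, keeping each one that is disjoint from those already kept. Let $\mathcal C$ be their union together with $0$.

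For a change-point $z<n$ with jump $\Delta_z$, put $s_z=\lfloor32\log T/\Delta_z^2\rfloor+1$. Given $\tau$, the assumption on $\Delta$ yields $\mathbb E[s_z\wedge T]=O(\sqrt{T\log T})$. Take a union bound over change-points and pairs of change-points. Outside probability $O(\sqrt{(\log T)/T})$, every such $z$ is at distance at least $3s_z$ from $0$, from $n$ and from the other change-points.

On this event and the coverage event, every split interval contains a change-point, and each $(z-s_z,z+s_z]$ is split. The latter meets a kept interval of length at most $2s_z$, whose change-point must be $z$. Kept intervals are disjoint, so there are no others. Thus $X_n\in\mathcal C$ and $|\mathcal C|\le1+2\sum_z(s_z\wedge T)$. On the complement use $|\mathcal C|\le T+1$. This proves (18).

Fix $\varepsilon>0$, and let $K_n=\{\alpha_n>\varepsilon\rho\}$. On $K_n$,
$$N\le\sum_x1\wedge\frac{W_n(x)}{\varepsilon\rho}\le|\mathcal C|+\frac{W_n(\mathcal C^c)}{\varepsilon\rho}.$$
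By Lemma 1.1, (18) and the growth of $N$, we get $\max_{n\le T}Q(K_n)\to0$. By (7), for every $J\geq1$,
$$\sum_{n=2}^T\mathbb E[B_n;K_n]\le J\lambda\max_{n\le T}Q(K_n)+2\lambda\eta_1(4/J),$$
so this sum tends to zero.

Now split the bound $\log L\le\sum_{2\le n<T}\log(1/r_n(X_n))$ into three groups of terms.

- Those on $K_n^c$ have total mean at most $\varepsilon\lambda$, by (10).
- Those on $K_n$ with $X_n\ne n-1$ have total mean at most $\sum_n\mathbb E[B_n;K_n]$, by (11).
- Those on $K_n$ with $X_n=n-1$ occur at all with probability at most the same sum.

Since $\varepsilon$ is arbitrary, $\log L\to0$ in probability. ∎

## References

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B*, 72:269–342, 2010.

C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50:3592–3618, 2022.

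C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24:842–872, 2018.

C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.*, 25:1030–1077, 2015.

R. Baranowski, Y. Chen, and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Statist. Soc. B*, 81:649–672, 2019.

F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47:629–649, 2011.

P. Fearnhead. Exact and efficient Bayesian inference for multiple changepoint problems. *Statistics and Computing*, 16:203–213, 2006.

P. Fearnhead and Z. Liu. On-line inference for multiple changepoint problems. *J. R. Statist. Soc. B*, 69:589–605, 2007.

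J. Karjalainen, A. Lee, S.S. Singh, and M. Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572, 2023.

T.L. Lai and H. Xing. A simple Bayesian approach to multiple change-points. *Statistica Sinica*, 21:539–569, 2011.

A. Lee, S.S. Singh, and M. Vihola. Coupled conditional backward sampling particle filter. *Ann. Statist.*, 48:3066–3089, 2020.

N. Whiteley, C. Andrieu, and A. Doucet. Bayesian computational methods for inference in multiple change-points models. Preprint, 2011.

Z. Yang, P. Fearnhead, and D. Grose. Bagel: a fast Bayesian online changepoint detection algorithm for linear models via posterior merging. arXiv:2611.03230, 2026.
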